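# Vanishing optimality gaps for infinite-horizon restless bandits without stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** In discounted restless bandits with $N$ arms, scalable policies are known to come within $O(\sqrt N)$ of the optimal total reward. Zhang and Frazier (2022) asked which non-degeneracy condition would reduce this to $O(1)$. We show that the finite-horizon condition is not enough and identify what is missing. Let $\gamma$ be the discount factor and $\rho$ the rate at which small disturbances of the optimal fluid trajectory grow. If the problem is non-degenerate and $\gamma\rho<1$, the *total* optimality gap of the LP re-solving policy tends to zero polynomially in $N$. The trajectory may be unstable or chaotic, and the LP bound may exceed the optimal value by almost $\sqrt N$. The threshold cannot be raised. We then show that the condition on $\rho$ is almost always automatic. After an arbitrarily small random perturbation of each period's budget and rewards, with probability one, either every index policy loses order $N$, or the problem is non-degenerate, $\gamma\rho^2\le1$, and re-solving has total gap $O(N^{-1/2+\epsilon})$. For all but countably many discount factors, any fixed priority rule, including Whittle's, then loses either $\Theta(N)$ or $o(1)$.

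**Key words:** restless bandit, Markov decision processes, index policies, non-degeneracy

## 1. Introduction

A restless bandit consists of $N$ Markov decision processes, called arms, that compete for a limited number of pulls in each period. We consider the discounted infinite-horizon version, with a budget proportional to $N$. A policy is judged by its *optimality gap* (opt gap), the expected total reward that it loses against an optimal policy.

Zhang and Frazier (2022) showed that a linear programming (LP) relaxation with one Lagrange multiplier per period yields an $O(\sqrt N)$ opt gap in every such problem. Over a finite horizon, the opt gap drops to $O(1)$ if the LP solution is non-degenerate, meaning that in each period it pulls some but not all of the arms in some state. They asked for a condition that does the same over an infinite horizon.

The obstacle is instability. A policy that follows the LP's priorities may amplify random fluctuations by a factor $\rho>1$ per period. After order $\log N$ periods the system is then far from the LP solution, while a polynomial fraction of the reward remains to be collected. The average-reward literature excludes this by assuming stability. We obtain three results without that assumption.

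1. **A vanishing gap (Theorem 1).** In a non-degenerate problem with $\gamma\rho<1$, re-solving the LP in each period has an opt gap that tends to zero. Our notion of non-degeneracy allows the margins to shrink over time, and the LP solution need not converge. If $\gamma<1/2$, non-degeneracy alone suffices.

2. **All or nothing (Theorem 2 and Corollary 2).** Perturb the budgets and rewards slightly and independently. Almost surely, if any index policy is asymptotically optimal, then every hypothesis of Theorem 1 holds, and in fact $\gamma\rho^2\le1$. Nothing is assumed about the transition kernel.

3. **Sharpness (Theorem 3 and Proposition 1).** When $\gamma\rho>1$, re-solving can lose $\Theta(\sqrt N)$ in a stationary, non-degenerate problem with three states. When $\gamma\rho<1<\gamma\rho^2$, the LP bound can be loose by a power of $N$, so Theorem 1 cannot be proved by comparison with that bound. When $1<\rho<1/\gamma$, policies that hold the system near the LP solution, as fluid-balance policies are designed to do, can all lose order $\sqrt N$.

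The intuition for the threshold is that postponing a correction by one period multiplies its size by $\rho$ and its unit price by $\gamma$. When $\gamma\rho<1$, it is better to let fluctuations grow. We turn this into an exchange argument showing that, near the LP solution, the LP's priority action is *exactly* optimal in the $N$-arm problem. The second result comes from concavity. Rapid amplification would make the LP value sharply curved as a function of the budgets, and a concave function can be sharply curved only on a small set.

Section 2 reviews earlier work. Sections 3 and 4 give the model and its relaxation, and Section 5 defines non-degeneracy and $\rho$. Sections 6, 7 and 8 present the three results. Section 9 concludes, and the Appendix contains the remaining proofs.

## 2. Literature Review

### 2.1. Infinite-horizon restless bandits

*Discounted reward.* Zhang and Frazier (2022) prove the $O(\sqrt N)$ bound described above. Ghosh et al. (2023) and Brown and Zhang (2025) also analyze LP-based policies in this setting. We know of no earlier general condition that gives a bounded opt gap here.

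*Average reward.* The index policy of Whittle (1988) is asymptotically optimal under a global attractor condition (Weber and Weiss 1990). Gast et al. (2023, 2024) obtain exponentially small gaps under non-degeneracy and a uniform version of that condition. Hong et al. (2024) replace it by local stability. They also show that, for a class of locally unstable problems, every policy falls short of the LP bound by order $\sqrt N$ in total. Our matrices $M_t$ are time-dependent versions of their stability matrix, and Theorem 3(a) is a discounted counterpart of their lower bound. These results all measure performance against the LP bound.

### 2.2. Finite-horizon restless bandits

Zhang and Frazier (2021) introduced non-degeneracy and proved an $O(1)$ opt gap under it. Gast et al. (2024) and Brown and Zhang (2025) study re-solving, which is therefore not a new policy. The former also characterize when an index policy is asymptotically optimal. Yan et al. (2025) go beyond the LP bound, obtaining a polylogarithmic opt gap for degenerate problems with a unique LP solution. The constants in these guarantees depend on the horizon, and Proposition 1 shows that an infinite horizon changes the answer for re-solving.

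### 2.3. Related techniques

The idea that discounting and curvature limit the instability of optimal paths comes from economic dynamics; see Santos (1991), Montrucchio and Sorger (1996) and Mitra (1998). Curvature is assumed in that literature. Our problem is linear, and we derive the curvature bound from randomness in the budgets. Random perturbation of the data follows Spielman and Teng (2004), and Lemma 8(ii) is similar in spirit to the winner-gap argument of Beier and Vöcking (2006).

## 3. System Model

The arms share a state space $S$ with $d$ elements and have actions $0$ (idle) and $1$ (pull). In period $t=0,1,\dots$, an arm in state $s$ that takes action $a$ earns $r_t(s,a)\in[-1,1]$. It then moves, independently of the other arms, according to the probability row vector $p(s,a)$. Exactly $B_t=\lfloor\alpha_tN\rfloor$ arms must be pulled, where $\alpha_t\in[0,1]$. The discount factor is $\gamma\in(0,1)$, and all data are known in advance. The problem is *stationary*, as in Zhang and Frazier (2022), if $r_t$ and $\alpha_t$ do not depend on $t$.

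Let $Z_t(s)$ count the arms in state $s$, and let $X_t(s,a)$ count those among them that take action $a$. The initial counts are deterministic, with $|Z_0(s)-Nz_0(s)|<1$ for a fixed distribution $z_0$. Policies may be randomized and history-dependent. We write
$$V_N(\pi)=\mathbb E_\pi\sum_{t\ge0}\gamma^tX_t\cdot r_t,\qquad V_N^*=\sup_\pi V_N(\pi).$$

Let $V_t(Z)$ be the optimal value from counts $Z$ in period $t$, discounted to that period, and let
$$Q_t(X)=X\cdot r_t+\gamma\,\mathbb E[V_{t+1}(Z_{t+1})\mid X_t=X].$$
A deterministic Markov policy that maximizes $Q_t$ in each period is optimal. By telescoping, the opt gap of $\pi$ is
$$V_N^*-V_N(\pi)=\mathbb E_\pi\sum_{t\ge0}\gamma^t\,[V_t(Z_t)-Q_t(X_t)].\tag{1}$$

An *index policy* is a sequence of orderings of $S$, one per period. It pulls arms in that order until the budget is spent. It is *static* if the ordering never changes.

## 4. Background: Preliminary Results and Notation

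The material in this section is standard.

**Notation.** We use $|\cdot|$ for the $\ell^1$ norm of a row vector. We use $\|\cdot\|$ for the maximum norm of a column vector and the maximum absolute row sum of a matrix. For $y$ indexed by state-action pairs, put $\bar y(s)=y(s,0)+y(s,1)$ and $yP=\sum_{s,a}y(s,a)p(s,a)$. Let $H=1/(1-\gamma)$. Positive constants $c,C$ may depend on the problem but not on $N$ or $t$.

The coordinates of the noise $\xi_{t+1}=Z_{t+1}-X_tP$ have conditional mean zero and total conditional variance at most $N$. Hence
$$\mathbb E\big[|\xi_{t+1}|\,\big|\,X_t\big]\le\sqrt{dN}.\tag{2}$$

**Linear programming relaxation.** A *plan* from distribution $z$ in period $t$, with budgets $\beta=(\beta_u)$, is a sequence $y_u\ge0$, $u\ge t$, such that
$$\bar y_t=z,\qquad \bar y_{u+1}=y_uP,\qquad \sum_sy_u(s,1)=\beta_u.$$
Its reward is $R_t(y)=\sum_{u\ge t}\gamma^{u-t}y_u\cdot r_u$. The maximum over plans, attained by compactness, is $\hat V_t(z;\beta)$. An *optimal plan* is a plan $x$ attaining $\hat V_0(z_0;\alpha)$, and we write $z_t=\bar x_t$.

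For a bounded sequence of multipliers $\lambda$, let $v$ be the bounded solution of
$$v_t(s)=\max_a\{r_t(s,a)-a\lambda_t+\gamma p(s,a)v_{t+1}\}.\tag{3}$$
The *reduced costs* and *indices* are
$$c_t(s,a)=v_t(s)-r_t(s,a)+a\lambda_t-\gamma p(s,a)v_{t+1},\tag{4}$$
$$I_t(s)=r_t(s,1)-r_t(s,0)+\gamma\,(p(s,1)-p(s,0))v_{t+1}.$$
Thus $\min_ac_t(s,a)=0$ and $c_t(s,0)-c_t(s,1)=I_t(s)-\lambda_t$. Every plan satisfies
$$R_t(y)=zv_t+\sum_{u\ge t}\gamma^{u-t}(\lambda_u\beta_u-y_u\cdot c_u).\tag{5}$$
This telescoping identity holds for any bounded pair $(\lambda,v)$ with $c$ defined by (4), whether or not (3) holds.

We call $\lambda$ *optimal* if its dual objective $z_0v_0+\sum_t\gamma^t\lambda_t\alpha_t$ equals $\hat V_0(z_0;\alpha)$. In that case $x_t\cdot c_t=0$ for every optimal plan and every $t$.

**Lemma 1.** *For every bounded $\lambda$, we have $\max_sv_t(s)-\min_sv_t(s)\le2H$ and $|I_t(s)|\le2H$. There is an optimal $\lambda$ with $|\lambda_t|\le2H$ for all $t$.*

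Part (ii) of the next lemma is the tracking argument of Zhang and Frazier (2022), started from an arbitrary state.

**Lemma 2.** *The following hold for arbitrary integer budgets $B_u\in[0,N]$.*

*(i) $V_t(Z)\le N\hat V_t(Z/N;B/N)$ and $|V_t(Z)-V_t(Z')|\le H|Z-Z'|$.*

*(ii) Let $y$ be a plan from $z$ in period $t$ with budgets $\beta$, and put $\mathcal E=\sqrt N+\sup_{u\ge t}|B_u-N\beta_u|$. For all $Z$ and all feasible $X$,*
$$Q_t(X)\ge NR_t(y)-C(|X-Ny_t|+\mathcal E),\qquad V_t(Z)\ge NR_t(y)-C(|Z-Nz|+\mathcal E).$$

Fix an optimal $\lambda$ and let $U_t(Z)=Zv_t+\sum_{u\ge t}\gamma^{u-t}\lambda_uB_u$. Applying (5) to expected counts shows that a policy started from $Z$ in period $t$ earns
$$U_t(Z)-\mathbb E\sum_{u\ge t}\gamma^{u-t}X_u\cdot c_u.\tag{6}$$
We call the subtracted term the policy's *cost*. The minimum cost is $L_t=U_t-V_t$, which is $2H$-Lipschitz by Lemmas 1 and 2. The *LP bound* is $\hat V_N=U_0(Z_0)$. It equals $N\hat V_0(z_0;\alpha)$ up to an $O(1)$ rounding term, and Lemma 2 gives $0\le\hat V_N-V_N^*\le C\sqrt N$.

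## 5. Non-degeneracy and Growth Conditions

A positive sequence $(b_t)$ is *subexponential* if $\limsup_t t^{-1}\log b_t\le0$. Products and running maxima of such sequences are subexponential.

**Definition 1.** A problem is *non-degenerate* if there are an optimal plan $x$, optimal multipliers $\lambda$, and nonincreasing margins $\sigma_t\in(0,1]$, with $1/\sigma_t$ subexponential, such that each period $t$ has a *neutral state* $j_t$ satisfying

- $x_t(j_t,0)\ge\sigma_t$ and $x_t(j_t,1)\ge\sigma_t$;
- $|I_t(s)-\lambda_t|\ge\sigma_t$ for all $s\ne j_t$.

The first requirement is a quantitative form of the finite-horizon condition. The second excludes ties with the neutral state.

Call a pair $(s,a)$ *basic* in period $t$ if $c_t(s,a)=0$. Both actions are basic at $j_t$, and exactly one is basic at every other state. Non-basic pairs have reduced cost at least $\sigma_t$. Let $W_t(y)$ be the mass that $y$ puts on them.

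Let $\Lambda_t(z,b)$ be the unique signed vector on the basic pairs with state marginal $z$ and total pulls $b$. It is linear in $(z,b)$, and $x_t=\Lambda_t(z_t,\alpha_t)$. In particular, the optimal plan is unique. We call $X_t^\circ=\Lambda_t(Z_t,B_t)$ the *basic action*. When feasible, it is the action that ranks states by $I_t$.

Let $n_t$ be the indicator column vector of $\{s:I_t(s)>\lambda_t\}$, and let $P_t$ be the stochastic matrix with rows $p(s,n_t(s))$. Then
$$\Lambda_t(z,b)P=zM_t+bg_t,\quad\text{where}\quad g_t=p(j_t,1)-p(j_t,0),\quad M_t=P_t-n_tg_t.\tag{7}$$
Consequently, under any policy,
$$Z_{t+1}-Nz_{t+1}=(Z_t-Nz_t)M_t+(B_t-N\alpha_t)g_t+(X_t-X_t^\circ)P+\xi_{t+1}.\tag{8}$$

If the entries of $z$ sum to zero, and $y\ge0$ has total pulls $b$, then
$$|\Lambda_t(z,b)|\le2|z|+2|b|,\qquad |y-\Lambda_t(\bar y,b)|\le4W_t(y).\tag{9}$$
The first bound, valid for every real $b$, holds because $|zn_t|\le|z|/2$. The second holds because each non-basic action can be removed by exchanging actions with one neutral arm.

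**Definition 2.** Write $M_{u:t}=M_u\cdots M_{t-1}$, with $M_{t:t}$ the identity. The *growth rate* $\rho$ is the least number $\rho\ge1$ for which
$$K_t=\max_{u\le u'\le t}\rho^{-(u'-u)}\|M_{u:u'}\|$$
is subexponential. We put $\theta=\log(1/\gamma)/\log\rho$, with $\theta=\infty$ if $\rho=1$.

Thus $\gamma\rho<1$ means $\theta>1$, and $\gamma\rho^2\le1$ means $\theta\ge2$.

**Lemma 3.** *The growth rate exists, is at most $2$, and is determined by $x$ and the kernel. If $M_t=M$ for all large $t$, it is the spectral radius of $M$.*

Given a positive sequence $\delta=(\delta_t)$, call the counts $Z$ *$\delta$-close* in period $t$ if
$$|Z/N-z_t|+\sup_{u\ge t}|B_u/N-\alpha_u|+N^{-1/2}\le\delta_t.$$

**Lemma 4.** *In a non-degenerate problem, let $1/\delta_t$ be subexponential and let $0<\kappa<\theta/2$. Suppose a policy plays the basic action for as long as the counts have remained $\delta$-close. Then, for every $m$, with probability $1-O(N^{-m})$ they remain $\delta$-close through period $\tau=\lceil\kappa\log_{1/\gamma}N\rceil$.*

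## 6. The Re-solving Policy

The policy below solves one LP with $O(d\log N)$ variables per period. It does not need to know $\rho$ or the margins.

> **Algorithm 1 (Re-solving).** Let $T_N=\lceil2\log_{1/\gamma}N\rceil$, where $N\ge2$. In each period $t$:
>
> 1. Among plans from $Z_t/N$ with budgets $B/N$, find a plan $y$ that maximizes the discounted reward of the next $T_N$ periods.
> 2. Play a feasible action closest to $Ny_t$ in $\ell^1$.

The main step in its analysis identifies the optimal action of the $N$-arm problem itself.

**Lemma 5.** *Suppose the problem is non-degenerate and $\gamma\rho<1$. There is a positive sequence $\delta_t\le\sigma_t/(64H)$, with $1/\delta_t$ subexponential, that has the following property. For any $N$, any integer budgets, and any $Z$ that is $\delta$-close in period $t$, the action $\Lambda_t(Z,B_t)$ is feasible and is the unique maximizer of*
$$Q_t(X)+\tfrac12\sigma_tW_t(X).$$
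*In particular, it is the unique optimal action.*

The bonus term lets us pass this conclusion to the LP.

**Lemma 6.** *With the same assumptions and the same $\delta$, Algorithm 1 plays the basic action whenever the counts are $\delta$-close.*

**Theorem 1.** *Suppose the problem is non-degenerate and $\gamma\rho<1$. For every $0<\kappa<\theta/2$, the re-solving policy $\pi$ satisfies*
$$V_N^*-V_N(\pi)=O(N^{1/2-\kappa}).$$
*Since $\theta>1$, its opt gap tends to zero.*

*Proof of Theorem 1.* In any period and state, the plan found by Algorithm 1 satisfies
$$R_t(y)\ge\hat V_t(Z_t/N;B/N)-2HN^{-2}.\tag{10}$$
Rounding each $Ny_t(s,1)$ up or down while preserving the sum shows that $|X_t-Ny_t|\le2d$. Lemma 2 therefore gives $V_t(Z_t)-Q_t(X_t)\le C\sqrt N$.

By Lemmas 5 and 6, this difference is zero whenever the counts are $\delta$-close. By Lemma 4 and (1), the opt gap is at most $CH\sqrt N\,(\gamma^\tau+O(N^{-m}))$. Now use $\gamma^\tau\le N^{-\kappa}$ and take $m\ge\kappa$. $\square$

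The bound $\rho\le2$ gives a case in which $\rho$ need not be computed.

**Corollary 1.** *If $\gamma<1/2$, re-solving has a vanishing opt gap in every non-degenerate problem.*

## 7. Index Policies: All or Nothing

An index policy defines a plan from $z_0$ by allocating the mass $\alpha_t$ in its priority order. Call the policy *fluid-optimal* if this plan is optimal. Say that a plan *splits* a state if it puts positive mass on both actions there. A fluid-optimal index policy exists exactly when some optimal plan splits at most one state in each period. Gast et al. (2024) call such problems *rankable*. Every non-degenerate problem is rankable.

**Lemma 7.** *(i) An index policy that is not fluid-optimal has opt gap $\Theta(N)$. If the problem is not rankable, then for some $c>0$ and all large $N$, every index policy has opt gap at least $cN$.*

*(ii) In a non-degenerate problem, every fluid-optimal index policy $\pi$ satisfies the hypothesis of Lemma 4 with $\delta_t=\sigma_t/2$. Moreover, $\hat V_N-V_N(\pi)=O(N^{1-\kappa})$ for all $0<\kappa<\theta/2$.*

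**Definition 3.** In a *smoothed problem*, the kernel, $z_0$ and $\gamma$ are arbitrary and fixed. The numbers $\alpha_t\in[0,1]$ and $r_t(s,a)\in[-1,1]$ are drawn independently, from densities bounded by a subexponential sequence $\phi_t$. They are drawn once, do not depend on $N$, and are revealed before period $0$.

For example, take a stationary problem with data in the interiors of these intervals, and add uniform noise of width $\epsilon e^{-\sqrt t}$ in period $t$, for any small $\epsilon>0$.

**Lemma 8.** *In a smoothed problem, almost surely the optimal $\lambda$ is unique and there is a nondecreasing subexponential sequence $b_t\ge1$ such that every optimal plan $x$ has the following properties.*

*(i) Let $(\lambda',v')$ be a bounded pair whose reduced costs $c'$, defined by (4), are nonnegative. For each $u$ with $|\lambda'_u-\lambda_u|\le1$,*
$$G:=\sum_t\gamma^tx_t\cdot c'_t\ \ge\ \gamma^u\,\frac{(\lambda'_u-\lambda_u)^2}{4b_u}.$$

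*(ii) If $x$ does not split $s$ in period $t$, then $|I_t(s)-\lambda_t|\ge1/b_t$.*

**Theorem 2.** *In a smoothed problem, with probability one exactly one of the following holds.*

*(a) The problem is not rankable. For some $c>0$ and all large $N$, every index policy has opt gap at least $cN$.*

*(b) The problem is non-degenerate and $\gamma\rho^2\le1$. For every $\epsilon>0$, re-solving has opt gap $O(N^{-1/2+\epsilon})$, and every fluid-optimal index policy has opt gap $O(N^{\epsilon})$.*

*Proof of Theorem 2.* Work on the event of Lemma 8. By Lemma 7(i), we may assume that some optimal plan $x$ splits at most one state per period. It suffices to prove non-degeneracy and $\gamma\rho^2\le1$, since Theorem 1 and Lemma 7(ii) then give the rates.

*Propagating a change of prices backward.* Fix $t$ and suppose that $x$ splits a state in each period $u<t$. By Lemma 8(ii), the objects in (7) are defined for these periods. Put
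$$b=b_t,\qquad A=\max_{u\le t}\gamma^{t-u}\|M_{u:t}\|\ge1,\qquad \varepsilon=\frac1{4bA}.$$
For a column vector $h$ with $\|h\|\le\varepsilon$, define
$$w_u=\gamma^{t-u}M_{u:t}h\quad(u\le t),\qquad \mu_u=\gamma g_uw_{u+1}\quad(u<t).$$
Then $\|w_u\|\le1/(4b)$, $|\mu_u|\le1$, and
$$w_u=\gamma P_uw_{u+1}-n_u\mu_u.\tag{11}$$

Set $v'_u=v_u+w_u$ for $u\le t$ and $\lambda'_u=\lambda_u+\mu_u$ for $u<t$. Leave the periods after $t$ unchanged. In a period $u<t$, (11) and the choice of $\mu_u$ keep every basic reduced cost at zero. A non-basic reduced cost changes by
$$\pm\big[\mu_u-\gamma(p(s,1)-p(s,0))w_{u+1}\big].$$
This is at most $4\|w_{u+1}\|\le1/b$ in absolute value, so the reduced cost stays nonnegative by Lemma 8(ii). We now choose $h$ and $\lambda'_t$ in two ways.

*First choice: a neutral state exists.* Let $\lambda'_t=\lambda_t\pm\varepsilon$, compute $v'_t$ from (3), and let $h=v'_t-v_t$. Then $\|h\|\le\varepsilon$ and $c'_t\ge0$. Unsplit states keep their zero-cost action, by Lemma 8(ii).

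If period $t$ had no split state, we would have $G=0$, contradicting Lemma 8(i) with $u=t$. By induction, every period therefore has a split state $j_t$. The two signs give $G=\gamma^t\varepsilon x_t(j_t,1)$ and $G=\gamma^t\varepsilon x_t(j_t,0)$. Hence
$$\min_ax_t(j_t,a)\ge\frac{\varepsilon}{4b}=\frac1{16b^2A}.\tag{12}$$

*Second choice: growth is limited.* Let $\lambda'_t=\lambda_t$ and take any $h$ with entries in $[0,\varepsilon]$. Then $c'_t\ge0$ and $G=\gamma^tz_th\le\gamma^t\varepsilon$. Lemma 8(i) gives $|\mu_u|\le2\sqrt{b\varepsilon}\,\gamma^{(t-u)/2}$. The matrices $P_u$ are stochastic, so iterating (11) yields
$$\|w_u\|\le\gamma^{t-u}\varepsilon+\sum_{l=u}^{t-1}\gamma^{l-u}|\mu_l|\le\frac{2\sqrt{b\varepsilon}}{1-\sqrt\gamma}\,\gamma^{(t-u)/2}\le4H\sqrt{b\varepsilon}\,\gamma^{(t-u)/2}.$$
Every vector of norm at most $\varepsilon$ is a difference of two such vectors $h$. Therefore
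$$\gamma^{t-u}\|M_{u:t}\|\le8H\sqrt{b/\varepsilon}\,\gamma^{(t-u)/2}=16Hb\sqrt A\,\gamma^{(t-u)/2}.$$
Maximizing over $u$ gives $A\le(16Hb)^2$. Substituting this back,
$$\|M_{u:t}\|\le(16Hb_t)^2\,\gamma^{-(t-u)/2}\qquad\text{for all }u\le t.$$
Thus $\rho\le\gamma^{-1/2}$. The bound on $A$, together with (12) and Lemma 8(ii), verifies Definition 1 with $\sigma_t=c\,b_t^{-4}$. $\square$

**Corollary 2.** *Fix the kernel, $z_0$ and the law of the smoothed data. For all $\gamma$ outside a countable set, the following holds almost surely: every static index policy has opt gap either $\Theta(N)$ or $O(N^{-\epsilon})$ for some $\epsilon>0$.*

*Proof.* The plan of a static policy does not depend on $\gamma$. On the event that it splits a state in every period, it determines a growth rate, as in the proof of Lemma 3. The law of this rate does not involve $\gamma$ and has at most countably many atoms. Exclude each $\gamma$ for which $\gamma^{-1/2}$ is an atom for one of the finitely many orderings.

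For the remaining $\gamma$, Theorem 2 shows that almost surely $\theta>2$ whenever a static policy is fluid-optimal. Now apply Lemma 7. $\square$

In particular, the corollary applies to the ordering given by the Whittle indices of the unperturbed problem, when they exist.

## 8. Sharpness and Examples

### 8.1. Unstable problems

**Theorem 3.** *Consider a non-degenerate problem with $\inf_t\sigma_t>0$ and all transition probabilities positive. Suppose $M_t=M$ for all large $t$, and $\rho>1$.*

*(a) $\hat V_N-V_N^*=N^{\min\{1/2,\;1-\theta/2\}+o(1)}$.*

*(b) Suppose $\gamma\rho<1$. Any policy satisfying $\limsup_N\mathbb E|Z_t-Nz_t|/\sqrt N\le C(1+t)$ for all $t$ has opt gap $\Omega(\sqrt N)$.*

*(c) Suppose $\gamma\rho>1$. Every fluid-optimal index policy has opt gap $N^{1-\theta/2+o(1)}$, an exponent strictly between $1/2$ and $1$.*

The hypothesis in (b) is the moment bound that Zhang and Frazier (2022, Lemmas 2 and 3) give for diffusion-regular and fluid-balance policies. For the problems in (b), no policy obeying it has a bounded opt gap, although re-solving has a vanishing one.

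### 8.2. A three-state problem

**Problem definition.** The states are $+$, $0$ and $-$, and $\alpha_t=1/2$. Fix $q\in(1/2,1)$. With probability $1-q$, an arm moves to a uniformly random state. Otherwise, arms in $+$ and $-$ stay where they are, and an arm in $0$ moves to $-$ if pulled and to $+$ if idled. Idling in $+$ or pulling in $-$ earns $-1$, and all other rewards are zero. Initially $z_0(0)=(1-q)/3$, and the remaining mass is divided equally.

**Analysis.** The plan that pulls all of $+$ and half of $0$ is constant in time and earns zero, so it is optimal. The multipliers $\lambda=0$ are optimal, and the indices are $1,0,-1$. The problem is thus non-degenerate with constant margins.

The matrix $M$ has eigenvalues $1$, $2q$ and $0$, so $\rho=2q$ and Theorem 3 applies. Varying $q$ and $\gamma$ produces every $\theta\in(0,\infty)$.

**Proposition 1.** *In this problem, if $\gamma\rho>1$, re-solving has opt gap $\Theta(\sqrt N)$ along even $N$.*

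Hence neither the threshold $1$ in Theorem 1 nor the constant $1/2$ in Corollary 1 can be raised.

### 8.3. Instability survives smoothing

Alternative (b) of Theorem 2 can hold with $\rho>1$ almost surely. Let the arms alternate between the ordered groups $(+,0,-)$ and $(+',0',0'',-')$. Each pair $(s,a)$ carries a number $\psi$. The arm moves to the first state of the other group with probability $0.4(1+\psi)$, to the last with probability $0.4(1-\psi)$, and otherwise to a uniformly chosen middle state.

| State | $+$ | $0$ | $-$ | $+'$ | $0'$ | $0''$ | $-'$ |
|---|---|---|---|---|---|---|---|
| $\psi$ if idled | $1$ | $1$ | $-1$ | $-0.2$ | $-1$ | $1$ | $-0.2$ |
| $\psi$ if pulled | $1$ | $-1$ | $-1$ | $-0.2$ | $1$ | $-1$ | $-0.2$ |

Start from $(0.4,0.2,0.4)$ on the first group, and take $\alpha_t=1/2$ and $\gamma=1/50$. Idling earns zero, and pull rewards decrease from $1/2$ in steps of $1/4$ along each group. By Lemma 1, the indices follow the listed order for every $\lambda$, so this order is fluid-optimal. The same holds after any sufficiently small uniform perturbation.

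Over two periods, the imbalance $y=z(+)-z(-)$ follows the tent map $y\mapsto0.032-1.28|y|$, which sends $[-0.05,0.05]$ into its interior. Small budget perturbations only shift the peak of the tent. Its slopes remain $\pm1.28$, so $\rho\ge\sqrt{1.28}$ almost surely.

## 9. Conclusion and Future Work

Over an infinite horizon, non-degeneracy must be accompanied by a limit on how fast disturbances grow. The limit $\gamma\rho<1$ is enough for a vanishing opt gap, cannot be relaxed in general, and is weaker than what the LP bound needs to be tight. In smoothed problems it holds automatically whenever an index policy is asymptotically optimal.

Several questions remain open. Theorem 2 uses independent perturbations in different periods, and we have not proved it for almost every stationary problem. We have not treated the boundary case $\gamma\rho=1$, or improved on $O(\sqrt N)$ for problems that are not rankable. It would also be useful to extend the exchange argument to several actions and resources.

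## 10. Appendix

### 10.1. Proof of Lemma 1

An arm started in $s'$ can copy the actions of a simulated arm started in $s$. The two pay the same charges $a\lambda_t$, and their rewards differ by at most $2$ per period. This bounds the range of $v_t$ by $2H$, and hence $|I_t(s)|\le2+2\gamma H=2H$.

The LP truncated to $T$ periods has optimal multipliers by finite-dimensional duality. As a function of $\lambda_t$, its dual objective has slope $\gamma^t\alpha_t\ge0$ above $2H$ and slope $\gamma^t(\alpha_t-1)\le0$ below $-2H$. The multipliers can therefore be clipped to $[-2H,2H]$.

Let $T\to\infty$ along a subsequence on which every coordinate converges. Truncation changes both objectives by $O(\gamma^T)$, and the dual objective is continuous on $[-2H,2H]^{\mathbb N}$. The limit is therefore optimal. $\square$

### 10.2. Proof of Lemma 2

(i) Expected counts divided by $N$ form a plan, which proves the first bound. For the second, label two systems so that only $|Z-Z'|/2$ arms start in different states. One system can simulate the other and copy its actions label by label, with shared transitions for arms that start in the same state. Each remaining arm loses at most $2H$.

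(ii) Given $Z_u$, modify $Ny_u$ in three steps. First move mass between states, keeping its action, until the state marginal is $Z_u$. Then change the action of mass $|B_u-N\beta_u|$ to meet the budget. Finally round. The result is a feasible $X_u$ with
$$|X_u-Ny_u|\le|Z_u-N\bar y_u|+2|B_u-N\beta_u|+2d.$$
By (2),
$$\mathbb E|Z_{u+1}-N\bar y_{u+1}|\le\mathbb E|X_u-Ny_u|+\sqrt{dN}.$$
The expected error thus grows by at most $C\mathcal E$ per period. Discounting and summing proves both inequalities. $\square$

### 10.3. Proof of Lemma 3

The rows of $M_t$ sum to one. If the entries of $y$ sum to one, then $|yn_t|\le(|y|+1)/2$, so $|yM_t|\le2|y|+1$. Hence $\|M_{u:t}\|\le2^{t-u+1}$, and the value $2$ is admissible in Definition 2. The infimum of the admissible values is admissible, because lowering the rate from $\varrho$ to $\rho$ multiplies $K_t$ by at most $(\varrho/\rho)^t$.

From $M_u=P_u-n_ug_u$ we obtain
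$$\|M_{u:t}\|\le1+\sum_{l=u}^{t-1}|g_lM_{l+1:t}|,\qquad |g_lM_{l+1:t}|\le2\|M_{l+1:t}\|.$$
So $\rho$ is determined by the vectors $g_lM_{l+1:t}$. By induction, these involve only states to which $x$ gives positive mass. The rows of $M_u$ at such states are determined by $x$ and the kernel.

The last claim is Gelfand's formula, since $M$ has eigenvalue $1$. $\square$

### 10.4. Proof of Lemma 4

Choose $0<\epsilon<1/2-\kappa/\theta$. By Hoeffding's inequality, with probability $1-O(N^{-m})$ we have $|\xi_t|\le N^{1/2+\epsilon}$ for all $1\le t\le\tau$.

On this event, suppose the counts are $\delta$-close in all periods before some $t\le\tau$. The policy has played only basic actions, so (8) gives
$$|Z_t-Nz_t|\le K_\tau\rho^\tau\big(d+\tau(2+N^{1/2+\epsilon})\big)\le N^{1/2+\epsilon+\kappa/\theta+o(1)}.$$
The exponent is less than $1$, while $\min_{t\le\tau}\delta_t\ge N^{-o(1)}$ and $|B_u/N-\alpha_u|\le1/N$. For large $N$, the counts are therefore $\delta$-close in period $t$ as well. Induction completes the proof. $\square$

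### 10.5. Proof of Lemma 5

Fix $\varrho\in(\rho,1/\gamma)$. Let $C_1$ be the constant from Step 3 below, which depends only on $d$, $\gamma$ and $\varrho$. Let $k=k_t\ge1$ be the least integer with
$$C_1K_{t+k}^2(\gamma\varrho)^k\le\sigma_{t+k}/8.\tag{13}$$
Since $\log(K_n^2/\sigma_n)=o(n)$, this integer exists and $k_t=o(t)$. Let $p_*$ be the smallest positive transition probability, and put
$$K=K_{t+k},\qquad\sigma=\sigma_{t+k},\qquad\eta=\sigma p_*^k/2,\qquad\delta_t=\sigma^3C_2^{-k},$$
where $C_2\ge64H$ is chosen in Step 1. Then $1/\delta_t$ is subexponential and $\delta_t\le\sigma_t/(64H)$.

By (6), maximizing $Q_t+\frac12\sigma_tW_t$ amounts to minimizing cost after lowering each non-basic reduced cost in period $t$ by $\sigma_t/2$. We use these modified costs throughout the proof. Each non-basic action in periods $t,\dots,t+k$ still costs at least $\sigma/2$.

Let $X$ be any maximizer. System 1 plays $X$ and then follows a deterministic Markov optimal policy, assigning actions to labeled arms by a fixed rule. Write $Z_u,X_u$ for its counts.

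*Step 1: System 1 stays near the plan for $k$ periods.* Its cost is at most $L_t(Z)$. Applying (5) and Lemma 2(ii) to the plan $(x_u)_{u\ge t}$ gives $L_t(Z)\le CN\delta_t$. Therefore
$$\mathbb EW_u(X_u)\le C\gamma^{-k}N\delta_t/\sigma\qquad(t\le u<t+k).$$
By (9) and (2),
$$|X_u-Nx_u|\le2|Z_u-Nz_u|+2|B_u-N\alpha_u|+4W_u(X_u),$$
$$\mathbb E|Z_{u+1}-Nz_{u+1}|\le\mathbb E|X_u-Nx_u|+\sqrt{dN}.$$
It follows that $\mathbb E|X_u-Nx_u|\le C^kN\delta_t/\sigma$ in these periods.

Let $\zeta$ be the first $u\in[t,t+k)$ with $|X_u-Nx_u|>\eta N$, or $t+k$ if there is none. Markov's inequality gives $\mathbb P(\zeta<t+k)\le C^k\delta_t/\sigma^2$. Since $N\ge\delta_t^{-2}$, we can choose $C_2$ so large that
$$\mathbb P(\zeta<t+k)\le\frac{\sigma}{16H\,2^{k+1}},\qquad \eta N\ge2^{k+1}.\tag{14}$$
The first action is deterministic, so $\zeta>t$ surely.

*Step 2: An alternative policy.* Suppose $W_t(X)>0$, and mark one arm that takes a non-basic action in period $t$. System 2 starts from the same labeled state and runs a simulation of System 1 alongside itself. Before $\zeta$, its marked arm takes only basic actions and moves independently of the marked arm of System 1.

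Let $f_u\in\{-1,0,1\}$ be the marked arm's action in System 1 minus its action in System 2. Let $D_u$ be the unmarked state counts of System 2 minus those of System 1, so that $D_t=0$. For $u<\zeta$, System 2 gives its unmarked arms the unmarked allocation of System 1 plus
$$\Delta_u=\Lambda_u(D_u,f_u).$$
This integer allocation has the right state counts and meets the budget. We check below that it is nonnegative.

At each state-action pair, match as many unmarked arms of the two systems as possible, and give matched arms the same transition. The remaining $|\Delta_u|$ arms move independently. This gives each system its correct transition law. By (7), (9) and the argument for (2),
$$D_{u+1}=D_uM_u+f_ug_u+\chi_{u+1},\qquad |D_{u+1}|\le|\Delta_u|\le2|D_u|+2,\tag{15}$$
where the conditional mean of $|\chi_{u+1}|$ is at most $\sqrt{d|\Delta_u|}$. In particular, $|D_{t+i}|+2\le2^{i+1}$ and $|\Delta_u|\le2^{k+1}-2$.

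For nonnegativity, we claim that every pair in the support of $\Delta_u$ has $x_u(s,a)\ge\sigma p_*^{u-t}$. This holds for the neutral pairs by Definition 1. Any other pair in the support is the unique basic pair at a state where $D_u\ne0$. That state is reached with probability at least $p_*$ from a pair in the support of $\Delta_{u-1}$, so the claim follows by induction.

Before $\zeta$, System 1 therefore has at least $\eta N-1\ge|\Delta_u|$ unmarked arms on each such pair. The allocation is feasible. From period $\zeta$ on, System 2 acts optimally.

*Step 3: The discrepancy grows at rate at most $\varrho$.* Let $e_i=\mathbb E[|D_{t+i}|\,\mathbf 1\{\zeta\ge t+i\}]$. The event $\{\zeta>u\}$ is known before the transition out of period $u$. Unrolling (15) and using Jensen's inequality gives
$$e_i\le K\sum_{l<i}\varrho^{\,i-1-l}\Big(2+\sqrt{2d(e_l+1)}\Big)\qquad(i\le k).$$
Put $F=\max_{i\le k}\varrho^{-i}(e_i+1)\ge1$. Since $\varrho>1$,
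$$F\le1+K(2+\sqrt{2d})\sqrt F\sum_{l\ge0}\varrho^{-l/2}.$$
Hence $F\le CK^2$, and so $2H(e_k+2)\le C_1K^2\varrho^k$ for a constant $C_1=C_1(d,\gamma,\varrho)$.

*Step 4: Comparing costs.* Before $\zeta$, the unmarked allocations differ only on basic pairs, so they have the same cost. The marked arm costs nothing in System 2 and at least $\sigma/2$ in System 1. At $\zeta$ both systems continue optimally, and $L_\zeta$ is $2H$-Lipschitz.

The cost of System 2 minus that of System 1 is therefore at most
$$-\frac\sigma2+2H\,\mathbb E\big[\gamma^{\zeta-t}(|D_\zeta|+2)\big]\le-\frac\sigma2+C_1K^2(\gamma\varrho)^k+2H\,2^{k+1}\,\mathbb P(\zeta<t+k).$$
By (13) and (14), this is at most $-\sigma/4$, contradicting the optimality of System 1. Thus $W_t(X)=0$, which means $X=\Lambda_t(Z,B_t)$. $\square$

### 10.6. Proof of Lemma 6

Let $y$ be the plan found by Algorithm 1 at $\delta$-close counts $Z$. Consider a system with $nN$ arms, counts $nZ$ and budgets $nB_u$. Its counts are also $\delta$-close.

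Round $nNy_t$ to a feasible action $X$ of this larger system. Lemmas 2 and 5, applied to that system, give
$$nN\Big[R_t(y)+\tfrac12\sigma_tW_t(y_t)\Big]-C\sqrt{nN}\le Q_t(X)+\tfrac12\sigma_tW_t(X)\le V_t(nZ)\le nN\hat V_t(Z/N;B/N).$$
Divide by $nN$ and let $n\to\infty$. With (10), we obtain $W_t(y_t)\le4H/(\sigma_tN^2)$.

By (9) and $1/N\le\delta_t\le\sigma_t/(64H)$,
$$|Ny_t-\Lambda_t(Z,B_t)|\le\frac{16H}{\sigma_tN}\le\frac14.$$
The basic action is a feasible integer vector, so it is the unique closest feasible action. $\square$

### 10.7. Proof of Lemma 7

(i) Allocation by priority is Lipschitz in the distribution and the budget, uniformly over orderings. If $y^\pi$ is the plan of an index policy $\pi$, then (2) gives $\mathbb E|X_t/N-y_t^\pi|\le C^{t+1}/\sqrt N$. Because of discounting, $V_N(\pi)/N\to R_0(y^\pi)$ uniformly in $\pi$. Also $V_N^*/N\to\hat V_0(z_0;\alpha)$, which proves the first claim.

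The map $\pi\mapsto R_0(y^\pi)$ is continuous on the compact space of sequences of orderings, so it attains its maximum. If the problem is not rankable, this maximum is less than $\hat V_0(z_0;\alpha)$, which proves the second claim.

(ii) The policy's plan is the unique optimal plan $x$. Among states with $z_t(s)>0$, it must therefore rank those with $n_t(s)=1$ before $j_t$ and the other non-neutral states after $j_t$.

Suppose $Z_t$ is $\delta$-close and is supported on these states, as $Z_0$ is. By (9), the basic action has nonnegative neutral entries, so the policy plays it. The next counts are then supported on states with $z_{t+1}(s)>0$. This verifies the hypothesis of Lemma 4.

Basic actions cost nothing, and any action costs at most $CN$. By (6) and Lemma 4, $\hat V_N-V_N(\pi)\le CN(\gamma^\tau+O(N^{-m}))$, which proves the bound. $\square$

### 10.8. Proof of Lemma 8

(i) Fix all data except $\alpha_u$, and let $f(\alpha_u)=\gamma^{-u}\hat V_0(z_0;\alpha)$. By (5), the $u$th entry of any optimal $\lambda$ is a supergradient of $f$. By Lemma 1, $f$ is thus concave and $2H$-Lipschitz. The measure $\nu=-f''$ on $(0,1)$ has mass at most $4H$.

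The Hardy–Littlewood maximal inequality states that, for a finite measure $\nu$ on $\mathbb R$,
$$\operatorname{Leb}\{a:\nu([a-\eta,a+\eta])>b\eta\text{ for some }\eta>0\}\le C\nu(\mathbb R)/b.$$
Except with probability at most $C\phi_u/b$, the point $\alpha_u$ lies outside this set and inside $[1/b,1-1/b]$. In that case $f$ is differentiable at $\alpha_u$, every optimal $\lambda$ has $\lambda_u=f'(\alpha_u)$, and
$$f(\alpha_u+\eta)\ge f(\alpha_u)+\lambda_u\eta-b\eta^2\qquad(|\eta|\le1/b).\tag{16}$$

For each $u$, this holds almost surely for some finite $b$. By the Borel–Cantelli lemma, it holds with $b=\phi_u(1+u)^2$ for all large $u$. Thus $\lambda$ is unique, and (16) holds for all $u$ with a subexponential sequence $b_u$.

Apply (5) with the pair $(\lambda',v')$, first to $x$ and then to an optimal plan for the budget $\alpha_u+\eta$. Since $c'\ge0$,
$$\gamma^uf(\alpha_u+\eta)\le\gamma^uf(\alpha_u)+G+\gamma^u\lambda'_u\eta.$$
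Combining this with (16) at $\eta=(\lambda_u-\lambda'_u)/(2b_u)$ proves (i).

(ii) Fix all data except $r_t(s,a)$. Consider two values $r'<r''$ of this reward at which the optimal multipliers are unique and some optimal plan has $x_t(s,a)=0$.

Lowering the reward from $r''$ to $r'$ does not change the reward of such a plan, and it cannot increase any dual objective. The multipliers that are optimal at $r''$ are therefore optimal at $r'$. By uniqueness, $\lambda$ and $v_{t+1}$ are the same at the two values. The two values of $I_t(s)-\lambda_t$ thus differ by exactly $r''-r'$.

It follows that the set of such rewards with $|I_t(s)-\lambda_t|\le\epsilon$ has diameter at most $2\epsilon$. Since the multipliers are almost surely unique,
$$\mathbb P\big(\text{some optimal plan has }x_t(s,a)=0,\text{ and }|I_t(s)-\lambda_t|\le\epsilon\big)\le2\epsilon\phi_t.$$
Apply Borel–Cantelli with $\epsilon=1/(\phi_t(1+t)^2)$, and take $\epsilon=0$ to handle the finitely many exceptions. Enlarging $b_t$ and taking running maxima completes the proof. $\square$

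### 10.9. Proof of Theorem 3

Choose $t_1\ge1$ with $M_t=M$ for $t\ge t_1$. Let $Mh=\omega h$, where $|\omega|=\rho$ and $\|h\|=1$, and put $Y_t=(Z_t-Nz_t)h$. Since $\omega\ne1$, the real or imaginary part of $h$ is nonconstant.

Given the action in period $t_1-1$, the corresponding part of $Y_{t_1}$ is a constant $a$ plus a sum $\Sigma$ of $N$ independent, bounded, centered variables. Their variances are bounded below because the kernel is positive. Hence $\mathbb E\Sigma^2\ge cN$ and $\mathbb E\Sigma^4\le CN^2$, and Hölder's inequality gives $\mathbb E|\Sigma|\ge c\sqrt N$. Since $\mathbb E|a+\Sigma|\ge\mathbb E|\Sigma|/2$, every policy has $\mathbb E|Y_{t_1}|\ge c\sqrt N$.

By (8) and (9), for $t\ge t_1$ the conditional mean of $Y_{t+1}$ differs from $\omega Y_t$ by at most $2+4W_t(X_t)$. Iterate up to a period $T>t_1$, condition on the history at $t_1$, and divide by $\omega^{T-t_1}$. We obtain a constant $c_0>0$ such that, for all large $N$, every policy and every $T>t_1$,
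$$c_0\sqrt N\le\rho^{-T}\,\mathbb E|Z_T-Nz_T|+\sum_{t<T}\rho^{-t}\,\mathbb EW_t(X_t).\tag{17}$$
On the other hand, (6) gives
$$\hat V_N-V_N(\pi)\ge c\sum_t\gamma^t\,\mathbb EW_t(X_t).\tag{18}$$

(a) Since $|Z_T-Nz_T|\le2N$, we can choose $T$ with $\rho^T=\Theta(\sqrt N)$ so that the first term on the right of (17) is at most $c_0\sqrt N/2$. Then (17) and (18) give, for every policy,
$$\hat V_N-V_N(\pi)\ge c\sqrt N\min\{1,(\gamma\rho)^T\}\ge cN^{\min\{1/2,\,1-\theta/2\}}.$$
Lemmas 2 and 7(ii) give the matching upper bound.

(b) A sufficiently large fixed $T$ makes the same term at most $c_0\sqrt N/2$ for all large $N$. Hence $\hat V_N-V_N(\pi)\ge c\sqrt N$. By (a), $\hat V_N-V_N^*=o(\sqrt N)$, and the claim follows.

(c) Take $T$ as in (a), and take $\kappa$ and $\tau$ as in Lemma 4. By Lemmas 4 and 7(ii), the terms of (17) with $t\le\tau$ sum to $o(1)$. Since $\gamma\rho>1$, (18) gives
$$\hat V_N-V_N(\pi)\ge c\sqrt N(\gamma\rho)^\tau\ge cN^{1/2+\kappa/\theta-\kappa}.$$
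As $\kappa\uparrow\theta/2$, the exponent tends to $1-\theta/2>1/2$. Subtracting $\hat V_N-V_N^*=O(\sqrt N)$ gives the lower bound, and Lemma 7(ii) gives the upper bound. $\square$

### 10.10. Proof of Proposition 1

The upper bound follows from (1) and the first paragraph of the proof of Theorem 1, which applies to every problem.

For an allocation $X$, define
$$Y=\bar X(+)-\bar X(-),\qquad J=X(-,1)-X(+,0),\qquad \ell=X(-,1)+X(+,0).$$
Its cost is $\ell\ge|J|$. The budget constraint gives $X(0,0)-X(0,1)=Y+2J$, so the next imbalance has mean $\rho(Y+J)$. If $|Y|\le\bar X(0)$, two actions are feasible: *no correction*, with $J=\ell=0$, and *full correction*, with $J=-Y$ and $\ell=|Y|$.

*Re-solving corrects fully.* Suppose $|Y|\le\bar X(0)$. Let $Y_u,J_u,\ell_u$ be the corresponding quantities for the plan of Algorithm 1, with $u$ counted from the current period. Then
$$Y_0+J_0=\rho^{-T_N}Y_{T_N}-\sum_{u=1}^{T_N-1}\rho^{-u}J_u.$$
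Because $\gamma\rho>1$, this implies
$$\sum_{u=1}^{T_N-1}\gamma^u\ell_u\ge\gamma\rho\,(|Y_0+J_0|-N^{-2}).$$
Full correction followed by no correction is a plan of total cost $|Y_0|\le|J_0|+|Y_0+J_0|$. Optimality therefore gives
$$(\ell_0-|J_0|)+(\gamma\rho-1)|Y_0+J_0|\le2N^{-2}.$$
The plan's first allocation is thus within $O(N^{-2})$ of full correction. For large even $N$, rounding selects full correction exactly.

*A better policy.* From now on $Y_t$ denotes the imbalance of the $N$-arm system. Modify re-solving only in period $1$, making no correction there when $|Y_1|\le\eta\sqrt N$ and this is feasible.

Under either policy, Hoeffding's inequality bounds the probability that $|Y_u|>Z_u(0)$ for some $u\le t$ by $Cte^{-cN}$. The expected cost in period $t$ is therefore at most $C\sqrt N+CtNe^{-cN}$.

For each fixed $t$, $X_t/N$ converges in probability to the constant optimal plan. By the central limit theorem, the successive noise terms in $Y_t/\sqrt N$ converge jointly, with bounded second moments, to independent copies $\Gamma_1,\Gamma_2,\dots$ of a nondegenerate centered normal variable.

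Under re-solving, $Y_t/\sqrt N$ converges in law to $\Gamma_t$ for $t\ge1$. Under the modified policy the limits are the same, except that the limit in period $2$ is $\Gamma_2+\rho\Gamma_1\mathbf 1\{|\Gamma_1|\le\eta\}$. By dominated convergence, the improvement divided by $\sqrt N$ tends to
$$\gamma\,\mathbb E\Big[\big(|\Gamma_1|-\gamma|\Gamma_2+\rho\Gamma_1|+\gamma|\Gamma_2|\big)\,\mathbf 1\{|\Gamma_1|\le\eta\}\Big].$$
Since $\mathbb E|\Gamma_2+a|-\mathbb E|\Gamma_2|=O(a^2)$, this limit is positive for small $\eta>0$. Hence re-solving has opt gap $\Omega(\sqrt N)$. $\square$
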